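\documentclass[11pt]{article}
\usepackage[a4paper,top=28mm,bottom=28mm,inner=30mm,outer=30mm]{geometry}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fq}{\F_q}
\newcommand{\Mat}{\operatorname{Mat}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\srk}{\operatorname{srk}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\bfn}{\mathbf{n}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\spac}{\Mat(\bfn,\bfm,\Fq)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}{Notation}

\title{A Power Saving over the Eigenvalue and Sphere-Packing Bounds\\ for Long Linear Sum-Rank-Metric Codes of Even Distance\\ with Nonbinary Block Alphabets}
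\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how large a linear sum-rank-metric code can be when its minimum distance $d=2\ell+2\ge4$ is even and fixed, and its number $t$ of blocks grows. For blocks of a fixed size, the sphere-packing bound limits the density of such a code to $O(t^{-\ell})$, and we show that the eigenvalue and linear programming bounds have no better order of magnitude. We prove that the exponent $\ell$ is nevertheless wrong, except in the binary Hamming metric. If no block is a $1\times1$ block over $\F_2$, then every linear or additive code of distance at least $2\ell+2$ has density at most $(6\ell/t)^{\gamma}$, where $\gamma>\ell$ is explicit and depends only on $\ell$ and on the characteristic. For binary $2\times2$ blocks and $d=4$, the exponent $\gamma=1.0889\ldots$ is exact. In the Hamming metric, the result raises the exponent of the Hamming bound for linear codes over every field other than $\F_2$ and for every even $d\ge4$. To our knowledge, this was previously known only for $d=4$, where it is the cap set theorem.
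\end{abstract}

\bigskip

\section{Introduction}

A \textit{sum-rank-metric code} consists of tuples of $t$ matrices over a finite field $\Fq$. The distance between two tuples is found by subtracting them and adding up the ranks of the $t$ blocks. Blocks of size $1\times1$ give the Hamming metric, and a single block gives the rank metric. The basic problem is to find the largest size of a code with a prescribed minimum distance $d$.

Byrne, Gluesing-Luerssen and Ravagnani~\cite{BGR} carried the classical upper bounds over to this metric. Abiad, Khramova and Ravagnani~\cite{AKR} then obtained new bounds from the eigenvalues of the sum-rank-metric graph. They made them explicit for $d=3$ and $d=4$, and left larger distances open. Linear programming~\cite{AGKP} and semidefinite programming~\cite{AKPZ} have since improved many individual values. In this paper we ask whether such bounds have the right \textit{order of magnitude} for long codes. For fixed blocks and $d=2\ell+2$, the sphere-packing bound says that a code fills at most a fraction $O(t^{-\ell})$ of the space. Extended binary BCH codes show that this order is correct in the binary Hamming metric.

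For larger alphabets the question is an old one, already in the Hamming metric; see~\cite{YD} for an account. At $d=4$, linear codes correspond to caps, and the theorem of Ellenberg and Gijswijt~\cite{EG} improves the exponent. For larger even distances much less is known. Bennett~\cite{Bennett} applied the same polynomial method to sets of points in general position, but Tait and Won~\cite{TW} then obtained stronger bounds by counting, with the sphere-packing exponent. The closest result to ours is due to Haymaker, Tait and Timmons~\cite{HTT}. Using a theorem of Conlon, Fox, Sudakov and Zhao~\cite{CFSZ}, they showed that linear codes of distance $6$ over $\Fq$, with $q\ge7$ odd, have density $o(t^{-2})$. We know of no improvement of the exponent itself for any $d\ge6$.

We obtain such an improvement for every even $d\ge4$. Let $p$ be the characteristic of $\Fq$, and suppose that no block is a $1\times1$ block over $\F_2$. Theorem~\ref{thm:main} states that every additive code $\mC$ of distance at least $2\ell+2$, and in particular every linear one, satisfies
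$$\frac{|\mC|}{|\spac|}\le\Big(\frac{6\ell}{t}\Big)^{\gamma_{p,\ell}},\qquad\text{where }\gamma_{p,\ell}>\ell.$$
Here $\spac$ is the ambient space. The blocks may have different sizes, and the right-hand side does not depend on them. It follows that, for a fixed block size and a fixed even $d\ge4$, linear codes reach the sphere-packing exponent in the binary Hamming metric and in no other sum-rank metric. We also prove that neither the eigenvalue bound, with any choice of polynomial, nor the linear programming bound can go beyond the exponent $\ell$.

The proof starts in the quotient of the sum-rank-metric graph by the code. There we find a matching that has as many edges as a ball of radius $\ell$ has points, up to a constant factor, but that uses at most $t$ edge labels. We bound its size with the rank argument of Croot, Lev and Pach~\cite{CLP}, following~\cite{EG} and the three-colored versions in~\cite{BCCGNSU,Kleinberg}. The new ingredient is the very unbalanced configuration to which this argument is applied: two of its three parts have size of order $t^\ell$, and the third has size of order $t$. The principle of weighting three parts unequally is not new. It is present in Strassen's support functionals~\cite{Strassen}, whose relation to the cap set method is explained in~\cite{CVZ}.

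The gain in the exponent is small, so our bound concerns very long codes and does not improve tables of small parameters. We show that it is sharp for $d=4$ and binary $2\times2$ blocks, but we do not determine the true exponent for $d\ge6$. The restrictions to additive codes and to even distances cannot simply be dropped; see Remark~\ref{rem:needed}.

\paragraph{Outline.}
Section~\ref{sec:2} fixes the notation and recalls the bounds with which we compare. In Section~\ref{sec:3} we construct the matching, and in Section~\ref{sec:4} we derive the main bound from it. Section~\ref{sec:5} estimates the new exponent, compares it with the eigenvalue and linear programming bounds, and treats the sharp case. Section~\ref{sec:6} gives the consequences for the Hamming metric.

\section{Additive Sum-Rank-Metric Codes}\label{sec:2}

In the sequel, $q$ is a power of a prime $p$, and $t$ and $\ell$ are positive integers. We fix tuples $\bfn=(n_1,\dots,n_t)$ and $\bfm=(m_1,\dots,m_t)$ of integers with $1\le n_i\le m_i$ for all $i$.

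\begin{definition}
Let $\spac=\bigoplus_{i=1}^t\Fq^{n_i\times m_i}$. The \textbf{sum-rank} of an element $X=(X_1,\dots,X_t)$ is $\srk(X)=\sum_i\rk(X_i)$. A \textbf{code} is a nonempty subset $\mC$ of $\spac$. It has \textbf{distance at least $d$} if $\srk(X-Y)\ge d$ for all distinct $X,Y\in\mC$. It is \textbf{additive} if it is a subgroup, and \textbf{linear} if it is an $\Fq$-subspace.
\end{definition}

\begin{definition}[see~\cite{AKR}]
The \textbf{sum-rank-metric graph} has vertex set $\spac$, with $X$ adjacent to $Y$ when $\srk(X-Y)=1$.
\end{definition}

The inequality $q^{m_i}\ge3$ will appear often. It fails only if the $i$th block is a $1\times1$ block over $\F_2$.

\begin{notation}
We write $A_q(\bfn,\bfm,d)$ for the largest size of a code of distance at least $d$, and $A^+_q(\bfn,\bfm,d)$ for the largest size of an additive one. For $\bfn=(n,\dots,n)$ and $\bfm=(m,\dots,m)$, the \textbf{additive redundancy exponent} is
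$$\rho^+_q(n,m,d)=\liminf_{t\to\infty}\frac{\log\big(q^{tnm}/A^+_q(\bfn,\bfm,d)\big)}{\log t}.$$
The exponent $\rho_q(n,m,d)$ is defined in the same way from $A_q(\bfn,\bfm,d)$.
\end{notation}

\subsection{Overview of Known Bounds}

In a code of distance at least $2\ell+2$, the balls of radius $\ell$ around the codewords are disjoint. Each of them has at least $\binom t\ell$ elements. This is the sphere-packing argument (see~\cite{BGR}), and it gives
\begin{equation}\label{eq:sp}
\rho^+_q(n,m,2\ell+2)\ge\rho_q(n,m,2\ell+2)\ge\ell.
\end{equation}
For $q=2$ and $n=m=1$, shortened extended BCH codes give equality throughout; see~\cite{MS}.

The eigenvalue bounds of~\cite{AKR} come from the following result, which we state for the sum-rank-metric graph.

\begin{theorem}[Ratio-Type bound; see~\cite{ACF,AKR}]\label{thm:ratio}
Let $A$ be the adjacency matrix of the sum-rank-metric graph, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Let $f$ be a real polynomial of degree at most $d-1$. Write $W(f)$ for the common diagonal entry of $f(A)$, and put $\lambda(f)=\min_{i\ge2}f(\lambda_i)$. If $f(\lambda_1)>\lambda(f)$, then
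$$A_q(\bfn,\bfm,d)\le|\spac|\,\frac{W(f)-\lambda(f)}{f(\lambda_1)-\lambda(f)}.$$
\end{theorem}

We use the linear programming bound in its Fourier form.

\begin{definition}\label{def:lp}
A function $\varphi\colon\spac\to\R$ is \textbf{feasible} for the distance $d$ if it is a linear combination of additive characters with nonnegative coefficients, $\varphi\ge0$, $\varphi(0)=1$, and $\varphi(X)=0$ whenever $0<\srk(X)<d$. The maximum of $\sum_X\varphi(X)$ over all feasible functions is denoted by $\mathrm{LP}_q(\bfn,\bfm,d)$.
\end{definition}

One has $A_q(\bfn,\bfm,d)\le\mathrm{LP}_q(\bfn,\bfm,d)$. Averaging over changes of basis in the blocks turns this program into Delsarte's program for the product of the bilinear forms schemes; see~\cite{AGKP} for its use in the sum-rank metric.

Finally, we recall a recent construction of nonlinear codes.

\begin{theorem}[see~\text{\cite[Section 2]{Yekhanin}}]\label{thm:yek}
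For every fixed prime power $R$ there are codes of length $t$ and Hamming distance at least $4$, over an alphabet of size $R$, with at least $R^t\,t^{-1}\exp(-O(\sqrt{\log t}))$ codewords.
\end{theorem}

Taking $\Fq^{n\times m}$ as the alphabet shows that $\rho_q(n,m,4)=1$ for all $q$, $n$ and $m$.

\section{The Coset Graph}\label{sec:3}

Let $\mC$ be an additive code of distance at least $3$, and let $\pi$ be the projection of $\spac$ onto $G=\spac/\mC$. The group $G$ is a vector space over $\F_p$, and an upper bound on $|\mC|$ is the same as a lower bound on $|G|$. The \textbf{coset graph} of $\mC$ is the Cayley graph on $G$ with connecting set $\{\pi(X):\srk(X)=1\}$. We look for the following configuration in it.

\begin{definition}\label{def:matching}
Let $I$ and $B$ be sets of sizes $s\ge1$ and $T\ge1$. An \textbf{$(s,T)$-matching} in an abelian group is a family of elements $x_{i,b}$, $y_{i,b}$ and $z_i$, for $i\in I$ and $b\in B$, such that
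$$x_{i,b}+y_{j,b'}=z_k\quad\Longleftrightarrow\quad i=j=k\ \text{ and }\ b=b'.$$
\end{definition}

The elements $z_i$ of such a family are distinct, because $z_i=z_k$ implies $x_{i,b}+y_{i,b}=z_k$. In graph terms, consider the edges with a label in $\{z_i:i\in I\}$ that lead from the vertices $-y_{j,b'}$ to the vertices $x_{i,b}$. They form a perfect matching in which every label occurs $T$ times. The case $T=1$ is, up to the sign of the $z_i$, a \textbf{tricolored sum-free set} in the sense of~\cite{BCCGNSU}.

\begin{proposition}\label{prop:matching}
Let $\mC\subseteq\spac$ be an additive code of distance at least $2\ell+2$. Let $I\subseteq\{1,\dots,t\}$ have size $s\ge1$, and suppose that $q^{m_i}\ge3$ for all $i\in I$. Let $B$ be the set of tuples of sum-rank at most $\ell-1$ whose blocks with index in $I$ are zero, and put $T=|B|$. Then $G=\spac/\mC$ contains an $(s,T)$-matching.
\end{proposition}

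\begin{proof}
Let $i\in I$. Since $q^{m_i}\ge3$, there are $u,v\in\Fq^{m_i}$ such that $u$, $v$ and $u+v$ are all nonzero. Let $E_i$ be the tuple that has $u$ as the first row of its $i$th block and is zero elsewhere. Define $F_i$ in the same way from $v$. Then $E_i$, $F_i$ and $E_i+F_i$ all have sum-rank one. For $i\in I$ and $b\in B$, put
$$x_{i,b}=\pi(E_i+b),\qquad y_{i,b}=\pi(F_i-b),\qquad z_i=\pi(E_i+F_i).$$
Clearly $x_{i,b}+y_{i,b}=z_i$. Conversely, suppose that $x_{i,b}+y_{j,b'}=z_k$. Then
$$X=E_i+F_j-(E_k+F_k)+(b-b')$$
belongs to $\mC$, and $\srk(X)\le3+2(\ell-1)=2\ell+1$. Hence $X=0$. The blocks outside $I$ give $b=b'$. If $i,j,k$ were not all equal, one of them would differ from both of the others, and the block of $X$ with that index would be nonzero. Hence $i=j=k$.
\end{proof}

The $sT$ elements $x_{i,b}$ are distinct, so $sT\le|G|$. For $s$ of order $t$ and $T$ of order $t^{\ell-1}$, this recovers the sphere-packing exponent. Distance $2\ell+1$ would suffice for that conclusion. The last unit of distance is what excludes the unwanted edges, and in the next section we turn it into a power saving.

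\section{New Bounds for Even Minimum Distance}\label{sec:4}

\begin{notation}
For an integer $r\ge1$ and a real number $x\ge0$, let $M_r(x)$ be the number of $\alpha\in\{0,\dots,p-1\}^r$ with $|\alpha|\le x(p-1)r$, where $|\alpha|=\sum_j\alpha_j$. For $0\le x\le1/2$, let
$$h_p(x)=\inf_{0<z\le1}\Big(\log_p(1+z+\dots+z^{p-1})-(p-1)x\log_pz\Big).$$
For $p=2$ this is the binary entropy function.
\end{notation}

The next lemma is the argument of~\cite{CLP,EG}, with the multiplicity $T$ taken into account. The cap set bound corresponds to $T=1$ and $x=1/3$.

\begin{lemma}\label{lem:rank}
If $\F_p^r$ contains an $(s,T)$-matching, then for all $0\le x\le1$ we have
$$\big(s-M_r(x)\big)\,T\le2M_r\Big(\frac{1-x}2\Big).$$
\end{lemma}

\begin{proof}
Every function $\F_p^r\to\F_p$ is represented by a unique polynomial whose exponents lie in $\{0,\dots,p-1\}$. Put $D=(1-x)(p-1)r$. Replacing each exponent $\alpha_j$ by $p-1-\alpha_j$ shows that at most $M_r(x)$ of these monomials have degree greater than $D$.

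The functions that vanish outside $Z=\{z_i:i\in I\}$ form a space of dimension $s$. Those of degree at most $D$ therefore form a subspace $L$ with $\dim L\ge s-M_r(x)$. There is a set of $\dim L$ points of $Z$ on which the values of a function in $L$ can be prescribed freely. Hence some $P\in L$ is nonzero at $s-M_r(x)$ or more points of $Z$.

Consider the matrix $K$ with rows and columns indexed by $I\times B$ and entries
$$K_{(i,b),(j,b')}=P(x_{i,b}+y_{j,b'}).$$
By Definition~\ref{def:matching} this matrix is diagonal, and its diagonal entry at $(i,b)$ is $P(z_i)$. Thus $\rk(K)\ge(s-M_r(x))T$.

On the other hand, $P(u+v)$ is a linear combination of monomials $u^\alpha v^\beta$ with $\alpha,\beta\in\{0,\dots,p-1\}^r$ and $|\alpha|+|\beta|\le D$. In each of them $|\alpha|\le D/2$ or $|\beta|\le D/2$. Collecting terms gives
$$P(u+v)=\sum_{|\alpha|\le D/2}u^\alpha f_\alpha(v)+\sum_{|\beta|\le D/2}g_\beta(u)\,v^\beta$$
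for suitable functions $f_\alpha$ and $g_\beta$. Each summand contributes a matrix of rank at most one to $K$. Hence $\rk(K)\le2M_r((1-x)/2)$.
\end{proof}

Together with Proposition~\ref{prop:matching}, this gives a bound for arbitrary block sizes.

\begin{theorem}\label{thm:finite}
Let $\mC$, $s$ and $T$ be as in Proposition~\ref{prop:matching}, and define $r$ by $p^r=|\spac|/|\mC|$. Then
$$\big(s-M_r(x)\big)\,T\le2M_r\Big(\frac{1-x}2\Big)\qquad\text{for all }0\le x\le1.$$
\end{theorem}

\begin{proof}
The group $\spac/\mC$ is isomorphic to $\F_p^r$ and contains an $(s,T)$-matching, so Lemma~\ref{lem:rank} applies.
\end{proof}

To extract an exponent we need some standard properties of $h_p$.

\begin{lemma}\label{lem:h}
The following hold.
\begin{enumerate}
\item[(i)] $M_r(x)\le p^{rh_p(x)}$ for $0\le x\le1/2$.
\item[(ii)] $h_p((1-x)/2)\le1-x^2/(2\ln p)$ for $0\le x\le1$.
\item[(iii)] $h_p(x)\le y\,(2+\ln(1/y))/\ln p$ whenever $y=(p-1)x$ lies in $(0,1/2]$.
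\item[(iv)] The function $h_p$ is continuous and strictly increasing on $[0,1/2]$, with $h_p(0)=0$, $h_p(1/2)=1$ and $h_p(x)\ge2x$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $0<z\le1$ we have
$$M_r(x)\,z^{x(p-1)r}\le\sum_{\alpha}z^{|\alpha|}=(1+z+\dots+z^{p-1})^r,$$
which gives (i).

Let $Y$ be uniformly distributed on $\{j/(p-1):0\le j\le p-1\}$, and take $z=\exp(-2x/(p-1))$ in the definition of $h_p((1-x)/2)$. Hoeffding's lemma yields
$$p^{h_p((1-x)/2)}\le p\,\exp(-x^2)\,\E\exp\big(-2x(Y-\tfrac12)\big)\le p\,\exp(-x^2/2),$$
which is (ii). For (iii), take $z=y$ and use $\ln(1+y+\dots+y^{p-1})\le-\ln(1-y)\le2y$.

As an infimum of nondecreasing affine functions, $h_p$ is concave and nondecreasing. Letting $z\to0$ gives $h_p(0)=0$. The AM--GM inequality gives $h_p(1/2)\ge1$, and $z=1$ gives $h_p\le1$. By concavity $2x\le h_p(x)\le1$, so $h_p$ is continuous at $1/2$. It is continuous on $(0,1/2)$ by concavity, and at $0$ by (iii). Finally, (ii) shows that $h_p(x)<h_p(1/2)$ for $x<1/2$, and a concave function with this property is strictly increasing.
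\end{proof}

By part (iv), the function $x\mapsto\ell\,h_p(x)-h_p((1-x)/2)$ is continuous and strictly increasing on $[0,1/3]$. It is negative at $0$ and nonnegative at $1/3$. This justifies the following definition.

\begin{definition}\label{def:gamma}
Let $\xi=\xi_{p,\ell}$ be the unique solution in $(0,1/3]$ of $\ell\,h_p(\xi)=h_p((1-\xi)/2)$. We put
$$\gamma_{p,\ell}=\frac1{h_p(\xi)}=\frac{\ell}{h_p((1-\xi)/2)}.$$
\end{definition}

Since $\xi>0$, Lemma~\ref{lem:h}(ii) gives $\gamma_{p,\ell}>\ell$. We can now prove the main result.

\begin{theorem}\label{thm:main}
Suppose that $q^{m_i}\ge3$ for all $i$. Then
$$A^+_q(\bfn,\bfm,2\ell+2)\le|\spac|\cdot\Big(\frac{6\ell}t\Big)^{\gamma_{p,\ell}}.$$
\end{theorem}

\begin{proof}
Write $\gamma=\gamma_{p,\ell}$. The bound is trivial if $t<\ell$, so assume $t\ge\ell$ and put $s=\lfloor t/\ell\rfloor\ge t/(2\ell)$. Choose $\ell$ disjoint sets of $s$ blocks, and let $I$ be the first of them. Placing a rank-one matrix in one block of each of the other $\ell-1$ sets shows that $T\ge s^{\ell-1}$ in Proposition~\ref{prop:matching}.

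Let $\mC$ be an additive code of distance at least $2\ell+2$ and index $p^r$, and put $U=p^{r/\gamma}$. By Lemma~\ref{lem:h}(i) and Definition~\ref{def:gamma},
$$M_r(\xi)\le U\qquad\text{and}\qquad M_r\Big(\frac{1-\xi}2\Big)\le U^\ell.$$
If $s>3U$, then $(s-M_r(\xi))\,T>2U\cdot U^{\ell-1}=2U^\ell$, which contradicts Theorem~\ref{thm:finite}. Hence $U\ge s/3\ge t/(6\ell)$, that is, $p^r\ge(t/(6\ell))^\gamma$.
\end{proof}

\begin{corollary}\label{cor:dichotomy}
Let $d=2\ell+2\ge4$ and $1\le n\le m$. Then $\rho^+_q(n,m,d)=\ell$ if $q=2$ and $n=m=1$. In every other case, $\rho^+_q(n,m,d)\ge\gamma_{p,\ell}>\ell$.
\end{corollary}

\begin{proof}
The first statement was recalled after~\eqref{eq:sp}. In every other case $q^m\ge3$, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{remark}\label{rem:needed}
None of the three hypotheses can simply be removed. Binary BCH codes show that some condition such as $q^{m_i}\ge3$ is needed. Theorem~\ref{thm:yek} shows that the bound fails for general codes when $d=4$. For odd $d$, linear codes can reach the sphere-packing exponent over nonbinary fields: Hamming codes do so for $d=3$, and there are such codes for $d=5$ over $\F_3$ and $\F_4$; see~\cite[Section II]{YD}.
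\end{remark}

\section{Explicit Exponents and Comparisons}\label{sec:5}

\subsection{The size of the gain}

\begin{proposition}
For every prime $p$ there is $c_p>0$ such that, for all $\ell\ge1$,
$$\gamma_{p,\ell}\ge\ell+\frac{c_p}{\ell\,\ln^2(2\ell)}.$$
\end{proposition}

\begin{proof}
Lemma~\ref{lem:h}(ii) gives $\gamma_{p,\ell}\ge\ell+\ell\xi^2/(2\ln p)$. Since $\xi\le1/3$, part (iv) gives $h_p(\xi)\ge h_p(1/3)/\ell\ge2/(3\ell)$. Put $y=(p-1)\xi$. By part (iii), either $y>1/2$ or
$$y\,(2+\ln(1/y))\ge\frac{2\ln2}{3\ell}.$$
The left-hand side is increasing on $(0,1/2]$. At $y=c/(\ell\ln(2\ell))$ it is smaller than the right-hand side, provided that $c>0$ is a small enough absolute constant. Hence $y\ge c/(\ell\ln(2\ell))$ in both cases, and the claim follows.
\end{proof}

By monotonicity, every $x\in(0,1/3]$ satisfies
$$\gamma_{p,\ell}\ge\min\Big\{\frac1{h_p(x)},\ \frac{\ell}{h_p((1-x)/2)}\Big\}.$$
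Table~\ref{tab:gamma} lists some lower bounds obtained in this way, together with the value of $x$ used.

\begin{table}[htbp]
\[
\begin{array}{|c|c|cc|cc|}
\hline
d&\ell&\gamma_{2,\ell}\ge&x&\gamma_{3,\ell}\ge&x\\
\hline
4&1&1.088&1/3&1.084&1/3\\
6&2&\mathbf{2.017}&0.1085&\mathbf{2.014}&0.102\\
8&3&\mathbf{3.008}&0.061&\mathbf{3.006}&0.0565\\
\hline
\end{array}
\]
\caption{Lower bounds on the additive redundancy exponent in characteristics $2$ and $3$, for $q^m\ge3$. The sphere-packing exponent is $\ell$. The first row also follows from the known bounds on tricolored sum-free sets~\cite{BCCGNSU,Kleinberg}.}
\label{tab:gamma}
\end{table}

\begin{remark}
The imbalance in Proposition~\ref{prop:matching} is essential. One could instead spend $k=\lfloor(d-1)/3\rfloor$ units of distance on each of the three parts. This produces a tricolored sum-free set of size of order $t^k$, and hence the exponent $k\gamma_{p,1}$. For $p=2$ and $p=3$, for example, this is less than $\ell$ for every $\ell\ge2$.
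\end{remark}

\subsection{The eigenvalue and linear programming bounds}

We now show that Theorem~\ref{thm:main} is out of reach of these two methods. We first recall why the second is at least as strong as the first.

\begin{lemma}\label{lem:lpratio}
Every bound obtained from Theorem~\ref{thm:ratio} is at least $\mathrm{LP}_q(\bfn,\bfm,d)$.
\end{lemma}

\begin{proof}
Let $\varphi=\sum_\chi\nu_\chi\chi$ be feasible, and let $\nu$ be the coefficient of the trivial character. Then $\sum_\chi\nu_\chi=1$ and $\sum_X\varphi(X)=\nu\,|\spac|$. The entry $f(A)_{0,X}$ vanishes if $\srk(X)\ge d$, so $(f(A)\varphi)(0)=W(f)$. The characters form a basis of eigenvectors of $A$, and the trivial character belongs to $\lambda_1$. Therefore $W(f)\ge\nu f(\lambda_1)+(1-\nu)\lambda(f)$, and it remains to solve for $\nu$.
\end{proof}

The next proof corrects a few moments of a measure by a small bounded perturbation. This device is familiar from the study of limited independence; see for instance~\cite{OZ}.

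\begin{theorem}\label{thm:lp}
Fix $q$, $n$, $m$ and $\ell$, and let $\bfn=(n,\dots,n)$ and $\bfm=(m,\dots,m)$. There is $c>0$ such that, for all sufficiently large $t$,
$$\mathrm{LP}_q(\bfn,\bfm,2\ell+2)\ge c\,t^{-\ell}\,|\spac|.$$
\end{theorem}

\begin{proof}
Put $R=q^{nm}$. For $R=2$ the claim follows from the existence of extended BCH codes, so assume $R\ge3$. All implied constants below depend only on $R$ and $\ell$.

Let $\wt(X)$ be the number of nonzero blocks of $X$. For a character $\chi$, let $\wt(\chi)$ be the number of blocks on which it is nontrivial. We write $\E$ for the average over all characters. For $0\le j\le t$ put
$$N_j=\binom tj(R-1)^j,\qquad k_j(\chi)=N_j^{-1/2}\sum_{\wt(X)=j}\chi(X).$$
The functions $k_j$ are real and orthonormal, and $k_j$ is a polynomial of degree $j$ in $\wt(\chi)$, namely a normalized Krawtchouk polynomial. Let $\mathcal P$ be the span of $k_0,\dots,k_{2\ell+1}$.

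The variable $\wt(\chi)$ is binomially distributed. After standardization, its moments converge to those of a Gaussian. Write $P\in\mathcal P$ as a polynomial in the standardized variable. By compactness of the unit sphere of coefficient vectors, $\E P^4=O((\E P^2)^2)$ uniformly in $P$, for large $t$. H\"older's inequality $\E P^2\le(\E|P|)^{2/3}(\E P^4)^{1/3}$ then gives
\begin{equation}\label{eq:norms}
(\E P^2)^{1/2}=O(\E|P|)\qquad\text{for }P\in\mathcal P.
\end{equation}

Let $w=c\,t^{-\ell}$, with $c>0$ to be chosen, and put
$$b_j=w+w\,(R-1)^{2\ell+1}\Big(\frac{-1}{R-1}\Big)^j.$$
Then $b_{2\ell+1}=0$, and $b_j\ge3w/4$ for $j\ge2\ell+2$. For $j\le2\ell$ we have $|b_j|N_j^{1/2}=O(c)$. Consider the linear functional on $\mathcal P$ that sends $k_j$ to $-b_jN_j^{1/2}$. By Cauchy--Schwarz and~\eqref{eq:norms}, its value at $P$ is $O(c\,\E|P|)$. We fix $c$, independently of $t$, so that this value is at most $\E|P|$ in absolute value. By the Hahn--Banach theorem, applied in the space of real functions of $\wt(\chi)$, there is such a function $g$ with $|g|\le1$ and
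$$\E[g\,k_j]=-b_jN_j^{1/2}\qquad\text{for }0\le j\le2\ell+1.$$

Now define
$$\varphi(X)=b_{\wt(X)}+\E\big[(1+g(\chi))\,\chi(X)\big].$$
The function $X\mapsto(-1/(R-1))^{\wt(X)}$ is the average of the characters of weight $t$. Hence $\varphi$ is a nonnegative combination of characters, in which the trivial character has coefficient at least $w$. In particular $\sum_X\varphi(X)\ge w\,|\spac|$.

Since $g$ depends only on $\wt(\chi)$, the average $\E[g(\chi)\chi(X)]$ depends only on $j=\wt(X)$. It therefore equals $N_j^{-1/2}\E[g\,k_j]$. It follows that $\varphi(0)=1$ and that $\varphi(X)=0$ for $1\le j\le2\ell+1$. As $\wt(X)\le\srk(X)$, the function $\varphi$ vanishes wherever Definition~\ref{def:lp} requires. For $2\ell+2\le j\le t$ we have
$$\varphi(X)\ge\frac{3w}4-N_j^{-1/2},\qquad N_j\ge\min\Big\{\binom t{2\ell+2},\ 2^{t-2\ell-2}\Big\}.$$
Thus $N_j^{-1/2}=O(t^{-\ell-1})$, and $\varphi(X)\ge0$ for large $t$. Hence $\varphi$ is feasible.
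\end{proof}

\begin{corollary}
Fix a block size $n\times m$ with $q^m\ge3$, and fix $d=2\ell+2$. As $t\to\infty$, the linear programming bound and every Ratio-Type bound exceed $A^+_q(\bfn,\bfm,d)$ by a factor $\Omega(t^{\gamma_{p,\ell}-\ell})$.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:main}, Lemma~\ref{lem:lpratio} and Theorem~\ref{thm:lp}.
\end{proof}

\subsection{The case \texorpdfstring{$q^m=4$}{qm=4} and \texorpdfstring{$d=4$}{d=4}}

In this case the step from codes to matchings can be reversed. We use the following construction of Fu and Kleinberg, which builds on work of Coppersmith and Winograd.

\begin{theorem}[see~\cite{FK,KSS}]\label{thm:fk}
As $r\to\infty$, there are families of $2^{(h_2(1/3)-o(1))r}$ triples $(a_i,b_i,c_i)$ of vectors in $\F_2^r$ such that $a_i+b_j+c_k=0$ if and only if $i=j=k$.
\end{theorem}

\begin{theorem}\label{thm:sharp}
Let all blocks have size $n\times m$, where $n\le m$ and $q^m=4$. Then, as $t\to\infty$,
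$$A^+_q(\bfn,\bfm,4)=q^{tnm}\,t^{-\gamma+o(1)},\qquad\gamma=\gamma_{2,1}=\frac1{\log_23-2/3}=1.0889\ldots,$$
whereas $A_q(\bfn,\bfm,4)=q^{tnm}\,t^{-1+o(1)}$.
\end{theorem}

\begin{proof}
The statement about $A_q$ follows from the sphere-packing bound and Theorem~\ref{thm:yek}. We have $\xi_{2,1}=1/3$ and $h_2(1/3)=\log_23-2/3$, so the upper bound on $A^+_q$ is Theorem~\ref{thm:main}.

For the lower bound, we first choose an additive map $\sigma\colon\Fq^{n\times m}\to\F_2^2$ that is nonzero on all matrices of rank one. If $n=1$, any group isomorphism will do. Otherwise $q=n=m=2$. In that case we take the quotient map by a copy of $\F_4$ inside $\F_2^{2\times2}$, whose nonzero elements are invertible.

By Theorem~\ref{thm:fk}, there are $t$ triples $(a_i,b_i,c_i)$ as in that statement, with $r=(\gamma+o(1))\log_2t$. The vectors $a_i$ are distinct, and so are the $b_i$ and the $c_i$. Let $L_i\colon\F_2^2\to\F_2^r$ be the linear map that sends $(1,0)$, $(0,1)$, $(1,1)$ to $a_i$, $b_i$, $c_i$. The additive code
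$$\mC=\Big\{X\in\spac:\ \sum_iX_i=0,\ \ \sum_iL_i(\sigma(X_i))=0\Big\}$$
has index at most $2^{r+4}=t^{\gamma+o(1)}$.

Suppose that $X\in\mC$ and $0<\srk(X)\le3$. By the first equation, $X$ has two or three nonzero blocks. If it has two, say $X_i$ and $X_j$, then they are equal and so have rank one. The second equation gives $a_i=a_j$, $b_i=b_j$ or $c_i=c_j$, which is impossible. If it has three, then each has rank one. Their images under $\sigma$ are nonzero and add up to zero, so they are the three distinct nonzero vectors of $\F_2^2$. The second equation then reads $a_i+b_j+c_k=0$ with distinct $i,j,k$, which is also impossible. Hence $\mC$ has distance at least $4$.
\end{proof}

Over $\F_2$, additive codes are linear. Theorem~\ref{thm:sharp} thus determines the redundancy exponent of linear codes of distance $4$ with binary $2\times2$ blocks.

\section{Applications to Hamming-Metric Codes}\label{sec:6}

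We close with the case $n_i=m_i=1$, in which $t$ is the length of the code.

\begin{theorem}\label{thm:hamming}
Let $q>2$. Every linear code over $\Fq$ of length $t$, dimension $k$ and Hamming distance at least $2\ell+2$ satisfies
$$t-k\ge\gamma_{p,\ell}\,\log_q\frac t{6\ell}.$$
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\bfn=\bfm=(1,\dots,1)$ and take logarithms.
\end{proof}

The Hamming bound gives $t-k\ge\ell\log_qt-O(1)$. For $d=6$ and odd $q\ge7$, the bound of~\cite[Theorem 1.3]{HTT} is $t-k\ge2\log_qt+\omega(1)$. Theorem~\ref{thm:hamming} replaces the term $\omega(1)$ by a positive multiple of $\log t$, and it holds for all $q>2$ and all even $d\ge4$.

Over $\F_3$ and $\F_4$ there are linear codes of distance $5$ with $(2+o(1))\log_qt$ check symbols; see~\cite[Section II]{YD}. For linear codes over these two fields, passing from distance $5$ to distance $6$ therefore costs $\Omega(\log t)$ further check symbols. Over $\F_2$, one parity bit is enough.

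The same bound applies to the generalized caps studied in~\cite{Bennett,TW}, for which counting gives the estimate $O(q^{r/\ell})$.

\begin{corollary}
Let $q>2$, and let $S\subseteq\Fq^r$ be a set in which any $2\ell+1$ or fewer distinct points are affinely independent. Then
$$|S|\le6\ell\,q^{(r+1)/\gamma_{p,\ell}}.$$
\end{corollary}

\begin{proof}
The matrix with columns $(1,v)$, for $v\in S$, is a parity-check matrix of a linear code of length $|S|$, codimension at most $r+1$ and distance at least $2\ell+2$. Now apply Theorem~\ref{thm:hamming}.
\end{proof}

\end{document}
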